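# The path seen by periodic probes: identification from one interarrival distribution under Poisson cross traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of the interarrival times of periodic probes has been used as the state of the network for learning quality of service (QoS). We ask what this single distribution determines on a path with many links. We consider stable FIFO links with unlimited buffers, crossed by independent Poisson flows with finitely many packet sizes. A flow may use any segment of the path, and some flow enters at every link. We prove that the distribution, or just its tail, determines the number of links and the route and packet size of every flow. Under one more condition it also determines every rate and every capacity, in order, and hence the law of the queueing delays of any application stream. This condition holds for small probes, for paths of at most two links, and whenever each flow uses only one link. The results concern the exact distribution and give no sample size bounds.

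*Key words:* active measurements, packet dispersion, identifiability, traffic matrix, tandem queues, QoS

## 1. Introduction

An operator who offers a service across several domains can usually measure only at the two ends of the path. One of the cheapest measurements is a histogram of the interarrival times of small, equally spaced probes. It needs neither synchronized clocks nor help from the routers.

Belzarena and Aspirot [1] take this histogram as the regressor $X$ in a model $Y=\Phi(X)+\varepsilon$, where $Y$ is a QoS parameter of an application. They observe that on a multi-link path $X$ mixes the effects of all the queues, so the method depends on $X$ still separating different traffic conditions. They do not investigate when it does.

This leads to our question: *can two different paths produce the same interarrival distribution?* One might expect many to do so. The histogram discards the order of the samples, each queue distorts the gaps left by the previous one, and shared flows make the queues dependent.

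We show that the answer is no for a broad Poisson model. Buffers are unlimited, packet sizes take finitely many values, and fresh traffic enters at every link. The number of links, the routes, the sizes, the rates and the capacities are all unknown. There are three contributions.

The first is that the distribution determines the number of links, all routes and sizes, and each rate up to a capacity factor. The second is that, under a condition on the probe size, it determines the capacities too, and therefore the whole traffic matrix. The third is an explicit tail law: after $N$ links, the probability of a gap longer than $y$ decays like $\exp(-c\,y\log\cdots\log y)$, with exactly $N$ logarithms.

Section 2 gives the model and the main results. Section 3 studies the tail of the distribution. Sections 4 and 5 recover the flows and the capacities. Section 6 discusses limitations, section 7 reviews related work, and section 8 concludes. The longer proofs are in Appendix A.

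## 2. Problem formulation and main results

A path has $N\ge1$ FIFO store-and-forward links with unlimited buffers and constant propagation delays. Link $l$ has capacity $C_l$, and we write $b_l=1/C_l$. A *flow* is a triple $\tau=(i,j,x)$ with $1\le i\le j\le N$ and $x>0$. Its packets have size $x$, enter at link $i$ and leave after link $j$.

**H 1.** *The set $\mathcal T$ of flows is finite. The flows enter as independent Poisson processes with rates $\lambda_\tau>0$. For each $l$, the set $\mathcal T_l$ of flows entering at link $l$ is not empty.*

**H 2.** *Every link has load less than one, and the path is in its stationary regime before probing starts.*

**H 3.** *A burst of $n+1\ge2$ probes of size $K>0$ is sent through the whole path at times $0,t,\dots,nt$, where $t>K/C_1$.*

Let $F$ be the expectation of the empirical distribution function of the $n$ interarrival times at the receiver. It is the limit of the histogram pooled over independent bursts. The load of the probes themselves is included in the model.

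We compare two paths probed with the same $K,t,n$, and mark the second with a tilde.

**Theorem 1.** *Suppose that both paths satisfy H 1–H 3 and that $F(y)=\tilde F(y)$ for all large $y$. Then $N=\tilde N$, $\mathcal T=\tilde{\mathcal T}$ and $C_N=\tilde C_N$. Flows entering at link 1 have the same rates in both paths. Flows entering at a link $i\ge2$ have the same ratios $\lambda_\tau/C_{i-1}$.*

Thus all rates are determined if the capacities are known. To treat unknown capacities, let $M_l$ be the largest size in $\mathcal T_l$. Put $\theta_1=t$ and, for $l\ge2$,

$$\theta_l=\begin{cases}M_{l-1}/C_{l-1}&\text{if some flow uses both links } l-1 \text{ and } l,\\ \infty&\text{otherwise.}\end{cases}$$

We say that the probes are *light at link $l$* if $K/C_l<\theta_l$.

**H 4.** *The probes are light at every link, with at most one exception.*

**Theorem 2.** *In the setting of Theorem 1, suppose that one of the paths also satisfies H 4. Then $C_l=\tilde C_l$ for every $l$ and $\lambda_\tau=\tilde\lambda_\tau$ for every $\tau$.*

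**Corollary 1.** *Fix an application stream, that is, a finite sequence of sending times and packet sizes, sent through the stationary path. Under H 1–H 4, $F$ determines the joint law of its packet delays, net of propagation.*

Indeed, shifting the clock of each link removes the propagation delays and preserves the joint law of the flows. All other parameters are given by Theorem 2. So on this class of paths, $EY=\Phi(F)$ for every integrable QoS parameter $Y$ computed from these delays. The same state $F$ serves for every stream.

**Remark 1.** H 4 is automatic if $N\le2$ or if each flow uses only one link. On any given path it holds for small enough $K$. With 80-byte probes and $M_l=1500$ bytes, it can fail only if the capacity drops by a factor of at least $18.75$ at two different hops.

**Remark 2.** The delay distribution of an isolated probe does not have this property. When each flow uses only one link, that delay is a sum of independent terms, so its law does not depend on the order of the links.

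## 3. The tail of the interarrival distribution

Choose one of the $n$ pairs of consecutive probes uniformly at random, and call its members the *leading* and *trailing* probes. Their interarrival time $G$ has distribution $F$. We study $\varphi(s)=Ee^{sG}$. Unless stated otherwise, limits are taken as $s\to+\infty$.

### 3.1. The single-link case

On one link, $G$ consists of the transmission time of the trailing probe, that of the packets arriving between the probes, and some idle time. Large gaps come from heavy arrivals, which leave almost no idle time. Lemma 1 below gives

$$\log\varphi(s)=t\sum_{\tau}\lambda_\tau\left(e^{xs/C_1}-1\right)+\frac{Ks}{C_1}+o(1).$$

The exponential terms reveal the rates and the ratios $x/C_1$. The linear term then reveals $C_1$. On a longer path these exponentials are nested.

### 3.2. Paths with several links

At each link we measure arrival times from the arrival of the leading probe, and departure times from its departure. A departure time at link $l$ is then the arrival time at link $l+1$.

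Let $W_l$ be the waiting time of the leading probe at link $l$, and let $v_l=W_l+Kb_l$. Let $\Pi_l$ be the marked point process of the packets of $\mathcal T_l$ that enter behind this probe. Let $\nu_\tau(u)$ count those of flow $\tau$ in $(0,u]$.

By FIFO, the progress of the leading probe depends only on packets ahead of it. Its arrival time at link $l$ is independent of the flows entering there. Splitting these flows at that time, successively for $l=1,\dots,N$, shows that $\Pi_1,\dots,\Pi_N$ are independent Poisson processes, independent of $v=(v_1,\dots,v_N)$.

Also $P(W_l=0)>0$. With positive probability, a long period without arrivals empties the path and lasts until the first probe has crossed it.

Let $G_0=t$ and let $G_l$ be the gap after link $l$, so that $G=G_N$. If $I_l$ is the idle time of link $l$ during $[0,G_{l-1}]$, then

$$G_l=b_l\Big(K+\sum_{\tau=(i,j,x):\ i\le l\le j}x\,\nu_\tau(G_{i-1})\Big)+I_l.\tag{1}$$

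Put $b_0=t$ and $s_N=s$. Working from the receiver to the sender, define the entire functions of $s$

$$\sigma_l=b_ls_l,\qquad a_\tau=x(\sigma_i+\dots+\sigma_j),\qquad s_{l-1}=\sum_{\tau\in\mathcal T_l}\lambda_\tau\left(e^{a_\tau}-1\right).$$

With $\mu_\tau=b_{i-1}\lambda_\tau$, we have

$$\sigma_{l-1}=\sum_{\tau\in\mathcal T_l}\mu_\tau\left(e^{a_\tau}-1\right),\qquad \log\sigma_{l-1}=M_l\sigma_l+O(\log\sigma_l),\tag{2}$$

where the second relation follows by downward induction.

Let $P_s$ be the probability under which $v$ keeps its law and, independently, flow $\tau$ has rate $\lambda_\tau e^{a_\tau}$ in $\Pi_i$. The total rate of $\Pi_l$ is then $s_{l-1}+\sum_{\mathcal T_l}\lambda_\tau$.

**Lemma 1.** *Under H 1–H 3,*

$$\varphi(s)=\exp\Big(\sigma_0+K\sum_{l=1}^N\sigma_l\Big)\Psi(s),\qquad \Psi(s):=E_s\exp\Big(\sum_{l=1}^Ns_lI_l\Big)\longrightarrow1.$$

*Proof.* By (1), the telescoping sum $sG-ts_0=\sum_l(s_lG_l-s_{l-1}G_{l-1})$ equals

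$$K\sum_{l=1}^N\sigma_l+\sum_{l=1}^Ns_lI_l+\sum_{l=1}^N\Big[\sum_{\tau\in\mathcal T_l}a_\tau\nu_\tau(G_{l-1})-s_{l-1}G_{l-1}\Big].$$

The gap $G_{l-1}$ depends only on $v,\Pi_1,\dots,\Pi_{l-1}$. Given these, the exponential of the $l$-th bracket is the likelihood ratio of $P_s$ to $P$ for $\Pi_l$ on $(0,G_{l-1}]$. Successive conditioning gives the formula.

For the limit, define

$$A_l(u)=b_l\sum_{\tau\in\mathcal T_l}x\,\nu_\tau(u),\qquad L_l=\sup\{u\ge0:A_l(u)\le u\}.$$

If link $l$ is idle at time $u$, then $v_l+A_l(u)\le u$. Hence, whatever arrives from upstream,

$$\text{all idle periods of link } l \text{ lie in } [Kb_l,L_l].\tag{3}$$

For large $s$ we have $a_\tau\le2x\sigma_l$ on $\mathcal T_l$, and so

$$E_se^{-2s_lA_l(u)}=\exp\Big(u\sum_{\mathcal T_l}\lambda_\tau e^{a_\tau}(e^{-2x\sigma_l}-1)\Big)\le e^{-us_{l-1}}.$$

Thus $\exp(s_{l-1}u-2s_lA_l(u))$ is a positive supermartingale. The maximal inequality gives

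$$P_s(L_l\ge u)\le e^{-\gamma_lu},\qquad\gamma_l=s_{l-1}-2s_l.\tag{4}$$

The $L_l$ are independent and $s_l=o(\gamma_l)$. Therefore, for each fixed $p\geq1$,

$$E_s\exp\Big(p\sum_ls_lL_l\Big)\le\prod_l\frac{\gamma_l}{\gamma_l-ps_l}\longrightarrow1.\tag{5}$$

Since $0\le I_l\le L_l$, the lemma follows. ∎

### 3.3. Counting the links

The next lemma is proved in Appendix A.1.

**Lemma 2.** *Fix $0\le m<N$ and $R>0$, and let $z=s+w/\sigma_m'(s)$. Uniformly over complex $|w|\le R$:*

1. *$\sigma_m'(z)/\sigma_m'(s)\to1$, and hence $\sigma_m(z)-\sigma_m(s)\to w$;*
2. *for $l>m$ and $\tau\in\mathcal T_l$, we have $\sigma_l(z)-\sigma_l(s)\to0$ and $e^{a_\tau(z)}-e^{a_\tau(s)}=O(1)$.*

**Proposition 1.** *Under H 1–H 3, with $\log^{(N)}$ the $N$-fold iterated logarithm,*

$$-\log(1-F(y))\sim\frac{C_N}{M_N}\,y\,\log^{(N)}y\qquad(y\to\infty).$$

*Proof.* Put $y=\sigma_0'(s)$. Lemmas 1 and 2 give $\varphi(s+w/y)/\varphi(s)\to e^w$ for real $w$. So $G/y\to1$ in probability under the law $e^{sG}dP/\varphi(s)$. For fixed $\epsilon>0$ and large $s$ it follows that

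$$P(G>(1-\epsilon)y)\ge\tfrac12e^{-(1+\epsilon)sy},\qquad P(G>y)\le\varphi(s)e^{-sy}.$$

By (7) in Appendix A.1, $y\asymp\sigma_0\sigma_1\cdots\sigma_{N-1}$. Hence $\log\varphi(s)=o(sy)$ and, by (2), $\log^{(N)}y\sim M_Nb_Ns$. Let $\epsilon\to0$. ∎

## 4. Recovering the flows

*Proof of Theorem 1.* Since $\varphi-\tilde\varphi=O(e^{y_0s})$ for some $y_0$, Lemma 1 gives

$$\sigma_0+K\sum_{l=1}^N\sigma_l=\tilde\sigma_0+K\sum_{l=1}^{\tilde N}\tilde\sigma_l+o(1).\tag{6}$$

*From the sender to the receiver.* We claim that there are constants $c_l>0$, with $c_0=1$, such that

$$\tilde\sigma_l=c_l\sigma_l+O(\log\sigma_l),\qquad0\le l\le\min(N,\tilde N).$$

For $l=0$ this follows from (2) and (6). If it holds for $l-1$, taking logarithms and using (2) gives

$$\tilde M_l\tilde\sigma_l+O(\log\tilde\sigma_l)=M_l\sigma_l+O(\log\sigma_l).$$

This is the claim for $l$, with $c_l=M_l/\tilde M_l$.

Now $\sigma_N$ is linear, while $\sigma_l$ grows at least exponentially for $l<N$. The same is true on the second path. Hence $N=\tilde N$, and $\tilde\sigma_N=c_N\sigma_N$ exactly.

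*From the receiver to the sender.* Suppose that $l\ge1$ and $\tilde\sigma_k=c_k\sigma_k$ exactly for all $k\ge l$. By (2),

$$\tilde\sigma_{l-1}-c_{l-1}\sigma_{l-1}=\sum_ad_a(e^a-1).$$

Here $a$ runs over finitely many distinct linear forms in $\sigma_l,\dots,\sigma_N$, each with a positive coefficient of $\sigma_l$.

The difference of two distinct forms tends to $+\infty$ or $-\infty$. So if some $d_a\neq0$, one term dominates, and the sum exceeds $e^{c\sigma_l}$ in absolute value for some $c>0$. But the left side is $O(\log\sigma_{l-1})=O(\sigma_l)$. Thus every $d_a$ vanishes, and $\tilde\sigma_{l-1}=c_{l-1}\sigma_{l-1}$.

*Fixing the constants.* Equation (6) now reads $K\sum_{l\ge1}(c_l-1)\sigma_l=o(1)$. The $\sigma_l$ tend to infinity at different orders, so all $c_l=1$. Therefore $\tilde\sigma_l=\sigma_l$ for all $l$, and in particular $\tilde b_N=b_N$.

Finally, the form $a_\tau$ determines the triple $\tau$. The vanishing of the $d_a$ then says that $\mathcal T=\tilde{\mathcal T}$ and $\mu_\tau=\tilde\mu_\tau$. ∎

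**Remark 3.** Bounded time stamping errors, with any dependence on the traffic, replace $o(1)$ in (6) by $O(s)$. The proof still gives $c_l=1$ for $l<N$. So Theorem 1 tolerates such errors when $C_N$ is known.

## 5. Recovering the capacities

For $l<N$, multiply $C_l$ and all rates in $\mathcal T_{l+1}$ by the same factor. This changes the loads, but it changes none of the $\sigma_k$. The remaining information must therefore come from the idle times, through $\Psi$.

The idle time of link $m$ contributes about $\exp(-Kb_ms_{m-1})$ to $\Psi$. This term lies beneath much larger contributions from later links, which depend on the unknown law of $v$. We have to remove them exactly.

For $1\le m\le N$, define the *saturated system* $S_m''$ as follows. Delete the links before $m$, the flows entering at them, and all probes after the leading one. Let link $m$ emit the packets of $\Pi_m$ in order and back to back, immediately behind the leading probe. Each link $l>m$ works normally, with initial work $v_l$ and entering traffic $\Pi_l$. Let $I_l''$ be its total idle time, and put

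$$\Psi_m(s)=E_s\exp\Big(\sum_{l>m}s_lI_l''\Big).$$

In particular $\Psi_N=1$. The following lemmas assume H 1–H 3 and are proved in Appendix A.

**Lemma 3.** *For every $\kappa<\min(Kb_m,\theta_m)$, we have $\Psi-\Psi_m=O(e^{-\kappa s_{m-1}})$. If $Kb_m<\theta_m$, then $\Psi>\Psi_m$ for large $s$, and*

$$\log(\Psi-\Psi_m)\sim-Kb_ms_{m-1}.$$

**Lemma 4.** *For every $R>0$, the function $\Psi_m\circ\sigma_m^{-1}$ extends from large real arguments to a bounded analytic function on a half-strip $\{\operatorname{Re}u>u_R,\ |\operatorname{Im}u|<R\}$.*

We also use the classical fact that a bounded analytic function $g$ on $\operatorname{Re}\zeta\ge0$ vanishes identically if it decays faster than every exponential on the real axis. To see it, fix $A>0$. The Phragmén–Lindelöf principle [2], applied in each quadrant, shows that $g(\zeta)e^{A\zeta}$ is bounded. Applied in the half-plane, it bounds this function by $\sup|g|$. Now let $A\to\infty$.

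*Proof of Theorem 2.* Say the first path satisfies H 4. Section 4 gives $\tilde\sigma_l=\sigma_l$, so Lemma 1 gives $\Psi-\tilde\Psi=O(e^{y_0s-\sigma_0})$.

Fix $m$. By Lemma 3 for both paths, $\Psi_m-\tilde\Psi_m=O(e^{-c\sigma_{m-1}})$ for some $c>0$. By (2), the function $f=(\Psi_m-\tilde\Psi_m)\circ\sigma_m^{-1}$ then satisfies

$$f(u)=O\big(\exp(-c\,e^{M_mu/2})\big)\qquad(u\to+\infty).$$

Take $R=2\pi/M_m$ in Lemma 4. The variable $\zeta=e^{M_mu/4}$ maps the half-strip conformally onto a region containing a right half-plane. There $f$ is bounded, and it is $O(e^{-c\zeta^2})$ on the real axis. Hence $f=0$, that is, $\Psi_m=\tilde\Psi_m$ for all large $s$.

Put $r_m=Kb_m/b_{m-1}$ and $\Theta_m=\theta_m/b_{m-1}$. The value of $\Theta_m$ is $1$, $M_{m-1}$ or $\infty$, and by Theorem 1 it is the same for both paths. Suppose that the probes are light at link $m$ of the first path, so that $r_m<\Theta_m$. Lemma 3 gives

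$$-\frac{\log(\Psi-\Psi_m)}{\sigma_{m-1}}\longrightarrow r_m.$$

The same limit holds for $\tilde\Psi-\tilde\Psi_m$, because the error $O(e^{y_0s-\sigma_0})$ is negligible. For $m=1$ this uses $r_1<1$, and for $m\geq2$ it uses $\sigma_{m-1}=o(\sigma_0)$.

If $\tilde r_m\ge\Theta_m$, the first part of Lemma 3 would make this limit at least $\Theta_m$. So $\tilde r_m<\Theta_m$, and the second part gives $\tilde r_m=r_m$.

By H 4 this covers all but at most one $m$. The product $\prod_mr_m=K^Nb_N/t$ is common to both paths, so the remaining ratio agrees as well. Thus all $b_m$ agree, and so do the rates $\lambda_\tau=\mu_\tau/b_{i-1}$. ∎

## 6. Limits of this approach

The proofs read the parameters far out in the tail. They show that a fit to the exact distribution has a unique solution, but they do not provide a practical estimator. Different paths may have very close histograms.

The requirement that traffic enters at every link cannot simply be dropped. Append a link with no cross traffic and capacity at least $C_N$. Since $G\ge K/C_N$, no probe waits there, and $F$ is unchanged.

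The restriction on sizes is also used. For exponential sizes one meets the exponents $s/(1-\alpha s)$. Composing them merely adds their parameters [3], so the argument of section 4 fails.

We do not treat finite buffers or the ON-OFF sources simulated in [1]. We do not know whether H 4 can be removed.

## 7. Related work

The closest work is by Dey, Manjunath and Chakraborty [4]. They compute the dispersion law of a probe pair through independent discrete-time queues and fit the arrival parameters numerically, with experiments on two queues in series. They point out that the fit presupposes identifiability, and give a failure in which one queue has no traffic. Theorems 1 and 2 prove identifiability in a continuous-time model, with an unknown number of dependent queues and unknown routes.

Katti et al. [5] use the modes of measured interarrival histograms to detect several bottleneck capacities and their relative order. Their tool is validated experimentally and does not recover the routes of the cross traffic. Liu, Ravindran and Loguinov [6] allow arbitrarily routed bursty traffic, and study the mean dispersion as a function of the input spacing. Machiraju et al. [7] study what probe delays reveal about cross traffic, and show that different traffic can produce the same delays.

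Baccelli, Kauffmann and Veitch [8] develop inverse problems for probing, including the recovery of residual bandwidths in product-form networks. Glynn and Mandjes [9] give conditions for identifying a Jackson network from the entry and exit records of all its customers. They also exhibit a tandem whose service rates are determined only up to order. Their model allows feedback, so neither result contains the other. Here packets keep their sizes from link to link, and no cross traffic packet is observed. Vardi's traffic matrix estimation [10] uses counts on internal links.

To our knowledge, no earlier result identifies the links and the traffic matrix of a path from one interarrival distribution.

Several of our tools are standard: the decomposition of a gap into work and idle time (see [4, 6]), exponential change of measure, and the composition of exponents under subordination [11]. The use of analytic continuation to separate exponentially small scales is familiar from Ilyashenko's work on limit cycles [12].

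## 8. Conclusions

Under H 1–H 3, one interarrival distribution determines the number of links and the route and packet size of every flow. Under H 4 it also determines the capacities and rates. For these Poisson paths, the regressor proposed in [1], when known exactly, loses no information about the law of an application's queueing delays. How many probes are needed to extract this information remains open.

## A. Proofs of the lemmas

### A.1. Proof of Lemma 2

Differentiating (2) and using downward induction gives

$$\sigma_{l-1}'=\sum_{\tau\in\mathcal T_l}\mu_\tau a_\tau'e^{a_\tau}\asymp\sigma_{l-1}\sigma_l'.\tag{7}$$

In particular $\sigma_l'=o(\sigma_m')$ for $l>m$.

We show that $\sigma_l'(z)/\sigma_l'(s)\to1$ uniformly, for $l=N,\dots,m$. This is clear for $l=N$. Suppose it holds for all indices $k\ge l$, where $l>m$. Integration gives

$$\sigma_k(z)-\sigma_k(s)=O\big(\sigma_k'(s)/\sigma_m'(s)\big)=o(1).$$

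Each positive term of the sum in (7) is therefore multiplied by $1+o(1)$ when $s$ is replaced by $z$. This proves the assertion for $l-1$.

Finally, for $\tau\in\mathcal T_l$ with $l>m$, the derivative of $e^{a_\tau}$ on the disc is $O(\sigma_{l-1}'(s))=O(\sigma_m'(s))$. Integration gives the last bound. ∎

### A.2. Notation and a locality property

Fix $m\geq 1$. Let $\delta>0$ be the minimum of $t$ and all transmission times of probes and cross packets. Put

$$L=\max_{l>m}L_l,\qquad\bar Z=\exp\Big(\sum_{l>m}s_lL_l\Big),\qquad\gamma=\min_l\gamma_l,$$

with $L=0$ if $m=N$. Then $\gamma\to\infty$ and $P_s(L\ge u)\le Ne^{-\gamma u}$.

For $l>m$, right continuity gives $A_l(L)\ge L$. A packet that reaches link $l$ after time $L$ is transmitted behind this work, so it also departs after time $L$. Induction on $l$ gives the following property.

*Locality.* The arrivals and idle periods at links $l>m$ during $[0,L]$ are determined by $v$, the departures from link $m$ in $[0,L]$, and the points of $\Pi_{m+1},\dots,\Pi_N$ in $[0,L]$.

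### A.3. Proof of Lemma 3

Define $S_m'$ like $S_m''$, except that link $m$ works normally, with initial work $v_m$ and arrivals $\Pi_m$. Let $I_l'$ be the total idle times in $S_m'$, and put

$$Z=e^{\sum_{l\ge1}s_lI_l},\qquad Z'=e^{\sum_{l\ge m}s_lI_l'},\qquad Z''=e^{\sum_{l>m}s_lI_l''}.$$

Thus $\Psi-\Psi_m=E_s(Z-Z')+E_s(Z'-Z'')$.

By (3), all three variables are at most $\exp(\sum_l s_lL_l)$. By (5) and Hölder's inequality, their integrals over an event of probability $\rho$ are $O(\rho^{1-\epsilon})$ for every fixed $\epsilon\in(0,1)$. The lemma follows from the next two steps.

**Step 1: $E_s|Z-Z'|=O(e^{-\kappa s_{m-1}})$ for every $\kappa<\theta_m$.**

In the actual path, let $U$ be the first positive time at which a packet from upstream, possibly the trailing probe, reaches link $m$. For $m=1$ this is $t$. The variable $U$ is independent of $\Pi_m,\dots,\Pi_N$. Consider the event

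$$\Omega=\{I_l=0\text{ for all }l<m\}\cap\{L_m<U\}\cap\{A_m(U)>L\}.$$

The actual path and $S_m'$ have the same arrivals at link $m$ before $U$. On $\Omega$, (3) therefore gives $I_m=I_m'$.

Moreover, on $\Omega$ every packet arriving at link $m$ from time $U$ on departs after $A_m(U)>L$. So the departures from link $m$ agree on $[0,L]$, and the trailing probe reaches each later link after $L$. By locality and (3), $Z=Z'$ on $\Omega$.

It remains to bound $P_s(\Omega^c)$. Call a quantity *negligible* if it is $O(e^{-\kappa s_{m-1}})$ for every $\kappa$. For $l<m$, the probability $P_s(I_l>0)\le e^{-\gamma_lKb_l}$ is negligible. By independence,

$$P_s(L_m\ge U)\le E_se^{-\gamma_mU},$$

$$P_s(L\ge A_m(U))\le NE_se^{-\gamma A_m(U)}\le NE_s\exp\big(-s_{m-1}(1-e^{-\gamma\delta})U\big).$$

Both bounds are at most $NE_se^{-(1-o(1))s_{m-1}U}$, with a deterministic $o(1)$. This settles $m=1$.

Let $m\ge2$ and fix an integer $q\geq1$. Except with negligible probability, $\Pi_{m-1}$ has at least $q$ points in $(0,\delta)$, since its rate is at least $s_{m-2}$. Nothing reaches link $m-1$ from upstream in that interval. So the first $q$ points of $\Pi_{m-1}$ are its first $q$ departures.

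If no flow uses both links $m-1$ and $m$, it follows that $U\ge q\delta$. Since $q$ is arbitrary, $P_s(\Omega^c)$ is negligible.

Otherwise we use $U\ge b_{m-1}\xi$, where $\xi$ is the size of the first packet of $\Pi_{m-1}$. Each possible size $x$ has probability

$$P_s(\xi=x)=\exp\big(-(M_{m-1}-x+o(1))\sigma_{m-1}\big).$$

Hence

$$E_se^{-(1-o(1))\sigma_{m-1}\xi}=e^{-(M_{m-1}+o(1))\sigma_{m-1}}=e^{-(\theta_m+o(1))s_{m-1}}.$$

**Step 2: $\log E_s(Z'-Z'')\sim-Kb_ms_{m-1}$.**

Put $\eta=I_m'$. If $\eta=0$, then $Z'=Z''$. Since $P_s(\eta>0)\le e^{-\gamma_mKb_m}$, the upper bound follows.

The lower bound needs care, because idling at link $m$ may reorder packets downstream and reduce the idle times there. Call a point of $\Pi_l$, $l>m$, *critical* if it lies in $[d,d+\eta]$ for some departure time $d\in(0,L]$ from link $l-1$ in $S_m''$. Let $\chi$ be the number of critical points.

Suppose $\chi=0$. We claim that at every link $l\ge m$:

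- the packets departing by time $L$ in $S_m''$ keep their ranks in $S_m'$, and are delayed by amounts in $[0,\eta]$;
- all other packets depart after $L$ in both systems.

This is true at link $m$. Assume it at link $l-1$, and consider the packets that reach link $l$ by time $L$ in $S_m''$. As no point is critical, they also form an initial segment of the arrivals in $S_m'$, in the same order and with delays in $[0,\eta]$. By the FIFO recursion, their departures are delayed by amounts in $[0,\eta]$. Every other packet arrives, and hence departs, after $L$ in both systems. This proves the claim.

For $l>m$, the total idle time of link $l$ is

$$\sup_{u\le L}\big(u-v_l-\text{work arrived in }(0,u]\big)^+.$$

Delaying arrivals cannot decrease it. So $I_l'\ge I_l''$ when $\chi=0$. Using $e^{s_m\eta}\ge1+s_m\eta$ and $Z''\le\bar Z$, we obtain in all cases

$$Z'-Z''\ge s_m\eta-\chi\bar Z.\tag{8}$$

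Condition on $v$ and $\Pi_m$, which fix $\eta$. The Mecke equation [13, Theorem 4.1] states that a Poisson process $\Pi$ with intensity measure $\Lambda$ satisfies

$$E\sum_{p\in\Pi}h(p,\Pi)=\int Eh(p,\Pi\cup\{p\})\,\Lambda(dp)\qquad(h\ge0).$$

Adding a point to $\Pi_l$ does not alter the departures from link $l-1$, and it increases neither $L$ nor $\bar Z$. There are at most $L/\delta$ departures in $(0,L]$, and $\Pi_l$ has rate $O(s_m)$ for $l>m$. Therefore

$$E_s[\chi\bar Z\mid v,\Pi_m]\le O(s_m)\,\eta\,E_s[L\bar Z]=o(1)\,s_m\eta,$$

where the $o(1)$ is deterministic, by (4) and (5). Now (8) gives $E_s(Z'-Z'')\ge\frac12s_mE_s\eta$ for large $s$.

Finally, $\eta\ge\epsilon$ if $W_m=0$ and $\Pi_m$ has no point in $(0,Kb_m+\epsilon]$. Thus

$$E_s\eta\ge\epsilon\,P(W_m=0)\,e^{-(s_{m-1}+O(1))(Kb_m+\epsilon)}.$$

Since $\epsilon>0$ is arbitrary, the lower bound follows. ∎

### A.4. Proof of Lemma 4

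We may assume $m<N$. We first continue $\Psi_m$ to the disc $|z-s|\le2R/\sigma_m'(s)$, with a bound independent of large $s$.

Under $P_s$, the packets emitted by link $m$ in $S_m''$ have independent types, with probabilities

$$p_\tau(s)=\frac{\lambda_\tau e^{a_\tau(s)}}{\sum_{\tau'\in\mathcal T_m}\lambda_{\tau'}e^{a_{\tau'}(s)}}.$$

Write $z=s+w/\sigma_m'(s)$. By Lemma 2, replacing $s$ by $z$ multiplies the numerator by $e^{xw}+o(1)$. It multiplies the denominator by $e^{M_mw}+o(1)$, because smaller sizes make a vanishing relative contribution. So $p_\tau(z)/p_\tau(s)$ is analytic and uniformly bounded on the disc.

Keep only the first $k$ packets emitted by link $m$, of types $\tau_1,\dots,\tau_k$, and the points of $\Pi_{m+1},\dots,\Pi_N$ in $[0,k\delta]$. Let $J_{l,k}$ be the resulting idle time of link $l>m$ in $[0,k\delta]$. Then $J_{l,k}\le L_l$. By locality, $J_{l,k}=I_l''$ when $L<k\delta$. Define

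$$D_k(z)=\prod_{h=1}^k\frac{p_{\tau_h}(z)}{p_{\tau_h}(s)}\ \prod_{l>m}\prod_{\tau\in\mathcal T_l}\exp\Big\{\big(a_\tau(z)-a_\tau(s)\big)\nu_\tau(k\delta)-k\delta\lambda_\tau\big(e^{a_\tau(z)}-e^{a_\tau(s)}\big)\Big\},$$

$$f_k(z)=E_s\Big[D_k(z)\exp\Big(\sum_{l>m}s_l(z)J_{l,k}\Big)\Big].$$

Each $f_k$ is analytic on the disc, and $f_0=1$. For real $z$, $D_k(z)$ is the likelihood ratio of $P_z$ to $P_s$ on the retained data. Hence $f_k(z)\to\Psi_m(z)$ by dominated convergence.

For complex $z$, $D_k(z)$ is still a martingale in $k$, and

$$E_s|D_k(z)|^2=\Big(\sum_{\tau\in\mathcal T_m}\frac{|p_\tau(z)|^2}{p_\tau(s)}\Big)^k\exp\Big(k\delta\sum_{l>m}\sum_{\tau\in\mathcal T_l}\lambda_\tau\frac{|e^{a_\tau(z)}-e^{a_\tau(s)}|^2}{e^{a_\tau(s)}}\Big)\le B^k.$$

By Lemma 2, $B$ does not depend on $z$ or on large $s$.

The martingale property lets us write both $f_k$ and $f_{k+1}$ with the weight $D_{k+1}$. The two integrands then agree unless $L\ge k\delta$. Since $|s_l(z)|\le2s_l(s)$, Hölder's inequality gives

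$$|f_{k+1}(z)-f_k(z)|\le2B^{(k+1)/2}\,(E_s\bar Z^8)^{1/4}\,(Ne^{-\gamma k\delta})^{1/4}.$$

By (5) and $\gamma\to\infty$, these bounds are summable uniformly in large $s$. So $\lim f_k$ is the required continuation to the disc.

By Lemma 2, the map $w\mapsto\sigma_m(s+w/\sigma_m'(s))$ has derivative within $1/4$ of $1$ on $|w|\le2R$ for large $s$. It is therefore injective. By Rouché's theorem its image contains the disc of radius $R$ about $\sigma_m(s)$, and its inverse there continues the real inverse.

Thus $\Psi_m\circ\sigma_m^{-1}$ continues, with a common bound, to the disc of radius $R$ about every large real point. Two such continuations agree on their overlap, which is convex and contains a real interval. Together they cover the half-strip. ∎
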